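# The Exact Projection Complexity of Projected Neural Additive Models: An Alexander–Hirschowitz Theorem for Ridge Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A projected neural additive model (PNAM) is a sum of $M$ single-variable functions of learned linear projections. Its approximation theory depends on how many projections a polynomial of degree $P$ in $N$ variables requires. We determine this number for generic polynomials, for every $N\ge2$ and $P\ge3$:

$$
M^\ast=\max_{1\le t\le P}\left\lceil\frac{\binom{N+P}{N}-\binom{N+P-t}{N}}{N+t-1}\right\rceil .
$$

There is exactly one exception: cubics in four variables need seven projections instead of six. With $M^\ast$ projections, a generic complex polynomial and an open set of real polynomials are represented exactly. With fewer, almost no polynomial can be approximated to arbitrary accuracy, whatever continuous bases are used. We also show that $(1+\mathcal O(P^{-1/4}))M^\ast$ projections represent every real polynomial, uniformly in $N$. This settles the worst-case problem asymptotically in the degree. Finally, almost up to the threshold, the projection directions are generically determined by the function they represent.

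## 1 Introduction

Additive models become universal once their inputs pass through a learned linear map $\boldsymbol T$. The resulting functions are the ridge sums of projection pursuit [1–3]. Phan et al. [4] study them as PNAMs and derive approximation guarantees from exact representations of polynomials. They place the number of projections needed in degree $P$ in the range

$$
\frac1{N+P+1}\binom{N+P}{P}\le M\le\binom{N+P}{P},
$$

and propose the upper bound $\lceil\binom{N+P}{P}/N\rceil$ for generic polynomials.

The correct value is harder to find than these parameter counts suggest. For a single homogeneous polynomial it is given by the Alexander–Hirschowitz theorem [5, 6]. A PNAM, however, must decompose all homogeneous parts with the *same* directions. The parts of low degree impose no constraint on these directions, while the parts of high degree compete for them.

**Contributions.** First, we compute the dimension of the set of polynomials representable with $M$ projections, for all $N\ge2$, $P\ge3$ and $M\ge1$ (Theorem 2.1). This gives the exact threshold $M^\ast$ (Theorem 2.2). Second, we prove that the worst real polynomial needs asymptotically no more projections than a generic one (Theorem 2.3). Third, we prove generic uniqueness of the directions (Theorem 2.4). The main new step is a degeneration that divides the conditions attached to one direction between different degrees without losing any of them (Proposition A.4).

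**Related work.** The worst-case question goes back to Schinzel [7], and Białynicki-Birula and Schinzel [8] proved the upper bound $\binom{N+P-2}{N-1}$. The closest earlier work is by Comon, Qi and Usevich [9], who treat the model through secant varieties and obtain rank bounds and sufficient conditions for uniqueness. The generic question is a simultaneous Waring problem for forms of different degrees. See [10, 11] for its geometry and for particular cases, and [12, 13] for two variables. To our knowledge, no formula valid for all $N$ and $P$ was known.

Our proof uses the Alexander–Hirschowitz theorem as an input and adapts their differential Horace method (see [6]). Restricting only part of a vector bundle to a hyperplane is an idea of Hirschowitz and Simpson [14]. The worst-case bound uses the doubling argument of Blekherman and Teitler [15] and a version of the stationarity argument of Ådlandsvik [16] and Blomenhofer and Casarotti [17]. Uniqueness follows from our dimension formula through a criterion of Massarenti and Mella [18].

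## 2 Projected neural additive models

A PNAM with $M$ projections is a function

$$
\mathcal F(\boldsymbol\chi)=\sum_{i=1}^M g_i(\ell_i(\boldsymbol\chi)),\qquad \ell_i(\boldsymbol\chi)=\sum_{j=1}^N T_{ij}\chi_j,\tag{1}
$$

with continuous bases $g_i:\mathbb R\to\mathbb R$. Let $\mathcal P_{N,P}$ be the space of real polynomials of degree at most $P$. Let $\mathcal R_M\subset\mathcal P_{N,P}$ consist of the sums (1) whose bases are polynomials of degree at most $P$, and let $\Sigma_M$ be its complex Zariski closure. Quadratics need $N$ projections by diagonalization, so we assume $N\ge2$ and $P\ge3$ throughout.

Put $n=N-1$, and let $h_d=\binom{n+d}{n}$ be the dimension of the space of forms of degree $d$. With $z_+=\max(z,0)$, define

$$
\kappa(z)=\sum_{d=0}^P(h_d-z)_+,\qquad
\mu=\max_{1\le t\le P}\frac{h_P+\dots+h_{P-t+1}}{n+t}.\tag{2}
$$

For $z\ge1$ we have $\kappa(z)=\max_{0\le t\le P}(h_P+\dots+h_{P-t+1}-tz)$. Hence $\kappa(z)\le nz$ exactly when $z\ge\mu$, and $\kappa(\mu)=n\mu$. Set

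$$
M^\ast=\lceil\mu\rceil\quad\text{if }(N,P)\ne(4,3),\qquad M^\ast=7\quad\text{if }(N,P)=(4,3).
$$

The word *general* means outside a proper algebraic subset of the parameter space.

### 2.1 Generic projection complexity

**Theorem 2.1 (Dimension).** *For every $M\ge1$,*

$$
\operatorname{codim}\Sigma_M=\big(\kappa(M)-nM\big)_+ ,
$$

*except for $(N,P,M)=(4,3,6)$, where the codimension is $1$ instead of $0$.*

*Proof.* For $p\in\mathbb C^n$, let $\ell_p=p\cdot(\chi_1,\dots,\chi_n)+\chi_N$. The variety $\Sigma_M$ is the closure of the image of

$$
\Psi(p,c)=\sum_{i=1}^M\sum_{d=0}^P c_{id}\,\ell_{p_i}^d .
$$

Its codimension is therefore the corank of $\mathrm d\Psi$ at a general point.

Let $\mathcal Q_d$ be the space of polynomials of degree at most $d$ on $\mathbb C^n$. The rule $\langle\ell_p^d,q\rangle=q(p)$ identifies $\mathcal Q_d$ with the dual of the space of forms of degree $d$. A tuple $(q_0,\dots,q_P)\in\bigoplus_d\mathcal Q_d$ annihilates the image of $\mathrm d\Psi$ exactly when, for each $i$,

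$$
q_d(p_i)=0\quad(0\le d\le P),\qquad \sum_{d=0}^P c_{id}\nabla q_d(p_i)=0.\tag{3}
$$

Theorem A.5 shows that the solution space of (3) has the stated dimension for general $(p,c)$. ∎

**Theorem 2.2 (Exact threshold).** *Let $\mathfrak D\subset\mathbb R^N$ be compact with nonempty interior.*

1. *If $M\ge M^\ast$, then $\mathcal R_M$ has nonempty interior in $\mathcal P_{N,P}$. Moreover, a general complex polynomial of degree $P$ is a sum of $M$ complex polynomial ridge functions.*
2. *If $M<M^\ast$, then outside a proper algebraic subset of $\mathcal P_{N,P}$, no polynomial is a uniform limit on $\mathfrak D$ of PNAMs with $M$ projections.*

*Proof.* If $M\ge M^\ast$, then $\mathrm d\Psi$ is surjective at a general point, and hence at some real point. This proves the first claim.

For the second, translate so that $0$ is interior to $\mathfrak D$. Choose a smooth function $\varphi$ with small compact support and integral one, whose moments of orders $1,\dots,P$ vanish. Let $\Pi f$ be the Taylor polynomial of degree $P$ of $f*\varphi$ at $0$. The map $\Pi:\mathcal C(\mathfrak D)\to\mathcal P_{N,P}$ is continuous and linear, and it fixes $\mathcal P_{N,P}$.

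Convolution and Taylor expansion both preserve ridge functions with a given direction. Thus $\Pi$ sends every PNAM with $M$ projections into $\mathcal R_M$. Any limit of such PNAMs that belongs to $\mathcal P_{N,P}$ therefore lies in $\Sigma_M$, which is a proper subvariety by Theorem 2.1. ∎

*Remark 1 (The benefit of learning $\boldsymbol T$).* A fixed transformation needs $h_P$ projections, because the powers $\ell_i^P$ must span all forms of degree $P$. Any $h_P$ general directions suffice.

Suppose $N\to\infty$ and $N^2/P\to\theta\in(0,\infty)$. Then $h_{P-j}/h_P=(1+o(1))e^{-jn/P}$ for $j=\mathcal O(n)$. For $z=e^{-y}h_P$ with $y>0$, a Riemann sum gives $\kappa(z)/(nz)\to(e^y-1-y)/\theta$. Consequently,

$$
M^\ast/h_P\to e^{-y},\qquad\text{where } y>0 \text{ solves } e^y-1-y=\theta .
$$

The benefit of learning the directions thus has a transition at $P\asymp N^2$.

### 2.2 Extension to all real polynomials

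Let $M_{\rm all}$ be the least $M$ for which $\mathcal R_M=\mathcal P_{N,P}$. The map $\Pi$ shows that allowing arbitrary continuous bases does not change this number.

**Theorem 2.3 (Worst case).** *There is an absolute constant $C$ such that, for all $N\ge2$ and $P\ge3$,*

$$
M^\ast\le M_{\rm all}\le\min\{2,\ 1+CP^{-1/4}\}\,M^\ast .
$$

*Proof.* The lower bound follows from Theorem 2.2. Since $\mathcal R_{M^\ast}$ has an interior point, $\mathcal R_{2M^\ast}=\mathcal R_{M^\ast}-\mathcal R_{M^\ast}$ contains a neighborhood of zero. It is invariant under scaling, so $M_{\rm all}\le2M^\ast$, as in [15]. We may now assume $P\ge6^4$.

Let $P_0$ be the largest degree with $h_{P_0}\le\mu$, and put $t=P-P_0$. Since $h_d/h_{d-1}=1+n/d$, we have $h_{P_0+1+j}\ge\mu(1+jn/P)$ for $0\le j<t$. The identity $\kappa(\mu)=n\mu$ then gives $\binom t2\le P$, so $t\le\sqrt{2P}+1$.

If $n\le P^{1/4}$, fixed directions are enough:

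$$
M_{\rm all}\le h_P\le\mu(1+n/P_0)^t=\big(1+\mathcal O(P^{-1/4})\big)\mu .
$$

If $n>P^{1/4}$, Proposition A.7 gives

$$
M_{\rm all}\le\frac n{n-1}\cdot\frac{P+2}{P_0}\,\mu+\mathcal O(nP^3).
$$

The first term is $(1+\mathcal O(P^{-1/4}))\mu$. The second is $\mathcal O(\mu/P)$, because $\mu\ge h_P/(n+1)\ge\binom{n+P}{6}/(n+1)$. ∎

### 2.3 Uniqueness of the projections

Interpreting the rows of $\boldsymbol T$ presupposes that the represented function determines them.

**Theorem 2.4 (Identifiability).** *Suppose $M+1\le\mu$ and $(N,P,M)\ne(4,3,5)$. Let $\mathcal F$ be given by (1), with general $\boldsymbol T$ and general polynomial bases of degree $P$. Every PNAM with $M$ projections that equals $\mathcal F$ on an open set has the same linear forms $\ell_i$, up to order and scaling.*

*Proof.* We use the following result [18, Theorem 1.5]. Let $X$ be an irreducible nondegenerate projective variety with generically finite Gauss map. If its secant variety of $M+1$ points has affine dimension $(M+1)(\dim X+1)$, then a general sum of $M$ points of the cone over $X$ has only one such decomposition.

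Let $D=\{d\le P:h_d>M+1\}$, and let $X$ be the projective variety of tuples $(c_d\ell^d)_{d\in D}$. This is a smoothly embedded projective bundle over $\mathbb P^n$, of dimension $n+|D|-1$. It is smooth and not linear, so its Gauss map is generically finite. Theorem A.5, applied to $M+1$ points, shows that the secant variety has affine dimension $(M+1)(n+|D|)$.

The homogeneous parts of $\mathcal F$ with degrees in $D$ therefore determine the directions. The map $\Pi$ reduces a competing representation with continuous bases to one with polynomial bases and the same directions. ∎

## 3 Numerical examples

Table 1 evaluates the formulas. The value $N=17$ is the input dimension of the knot benchmark in [4].

**Table 1.** Projections needed for a generic polynomial.

| $N$ | $P$ | Lower bound in [4] | Exact value $M^\ast$ | Generic bound in [4] | Fixed $\boldsymbol T$ |
|---|---|---|---|---|---|
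| 4 | 3 | 5 | **7** | 9 | 20 |
| 5 | 5 | 23 | **33** | 51 | 126 |
| 3 | 10 | 21 | **34** | 96 | 66 |
| 3 | 100 | 1701 | **3959** | 58951 | 5151 |
| 17 | 3 | 55 | **63** | 68 | 969 |
| 17 | 4 | 273 | **323** | 353 | 4845 |

## 4 Limitations

**Worst case and real coefficients.** We do not determine $M_{\rm all}$ exactly. For fixed $P$, Theorem 2.3 leaves a constant factor of at most two. Over the reals, some open sets of polynomials may need more than $M^\ast$ projections.

**Optimization and multiple outputs.** The results concern existence and uniqueness for one scalar output. They give neither condition numbers nor guarantees for gradient-based training.

## 5 Conclusion

The generic projection complexity of PNAMs is given by the explicit formula (2), with cubics in four variables as the only exception of degree at least three. The same number governs approximation of polynomials with arbitrary continuous bases, and it gives the worst case over the reals asymptotically in the degree. The directions remain generically identifiable almost until the threshold is reached.

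## A Appendix

### A.1 Interpolation in one degree

We work over $\mathbb C$ and use two elementary facts repeatedly.

- The solution space of a linear system with polynomial parameters has its smallest dimension at general parameters.
- Vanishing at $j$ general points lowers the dimension of a given space of polynomials by $j$, until that dimension reaches zero.

A polynomial is *singular* at a point if its value and gradient vanish there.

**Theorem A.1 (Alexander–Hirschowitz [5, 6]).** *For $d\ge3$, the polynomials in $\mathcal Q_d$ that are singular at $m$ general points form a space of dimension $(h_d-(n+1)m)_+$. The only exceptions are*

$$
(n,d,m)=(2,4,5),\ (3,4,9),\ (4,4,14),\ (4,3,7),
$$

*where the dimension is $1$.*

All four exceptions satisfy $(n+1)m\ge h_d$.

Put $k_d=h_d-M$. For general points, the value conditions in (3) leave a space of dimension $\kappa(M)$. Let $\rho(M)$ be the rank of the $nM$ gradient conditions on this space, for general $(p,c)$. Our goal is to prove

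$$
\rho(M)=\min\{nM,\kappa(M)\}.\tag{A.1}
$$

We call $c_i=(c_{i0},\dots,c_{iP})$ the *weight* of $p_i$, and write $\boldsymbol e_d$ for the unit vectors.

**Lemma A.2 (One degree per point).** *Let $m_d\ge0$ and $\sum_dm_d\le M$. Suppose $n=1$, or suppose that each $d$ with $m_d>0$ satisfies $d\ge3$ and $(n,d,m_d)$ is not exceptional. Then*

$$
\rho(M)\ge\sum_d\min\{nm_d,(k_d)_+\}.
$$

*Proof.* Give $m_d$ points the weight $\boldsymbol e_d$, and give unused points weight zero. The system separates by degree. By Theorem A.1, or by Hermite interpolation when $n=1$, the solution space in degree $d$ has dimension $(k_d-nm_d)_+$. ∎

This construction can waste up to $n-1$ conditions in each degree. To recover them, we place some points on a hyperplane. For $n\ge2$, use coordinates $(y,x)\in\mathbb C^{n-1}\times\mathbb C$ and let $H=\{x=0\}$. The polynomials of degree at most $d$ on $H$ form a space of dimension $h'_d=h_d-h_{d-1}$.

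Call a tuple $(d,m,s,v)$ of nonnegative integers *admissible* if $d\ge3$, $s\le n$, $2s\le v$, and

- **(a)** $v+(n-1)s\le h'_d$;
- **(b)** $\sigma:=h_d-(n+1)m-v-(n-1)s\ge1$;
- **(c)** if $d=3$, then $m\le1$ or $m\ge n$.

**Lemma A.3 (Points on a hyperplane).** *For an admissible tuple, the following conditions on $q\in\mathcal Q_d$ are independent: singularity at $m$ general points, vanishing at $v$ general points of $H$, and $\nabla_yq=0$ at $s$ of those $v$ points.*

*Proof.* Since $s\le n$, the $m+s$ points carrying derivative conditions are general up to an affine transformation. Moreover,

$$
(n+1)(m+s)=h_d-\sigma-v+2s<h_d .
$$

By Theorem A.1, the conditions at these points are independent. They leave a space $W$ of dimension $\sigma+v-s$.

The elements of $W$ that vanish on $H$ are the products $xq'$, where $q'\in\mathcal Q_{d-1}$ is singular at the $m$ general points. They form a space of dimension at most $\max\{h_{d-1}-(n+1)m,\,1\}$. For $d\ge4$ this is Theorem A.1. For $d=3$ it follows from (c), since a quadratic singular at $n$ general points is a multiple of the square of the equation of their hyperplane.

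By (a) and (b), this dimension is at most $\sigma$. Hence $W|_H$ has dimension at least $v-s$, and the remaining $v-s$ points of $H$ impose independent conditions. ∎

### A.2 Sharing conditions between degrees

Assume that $n\ge2$ and $P\ge5$, or that $n\ge6$ and $P=4$. Fix a degree $3\le d_0<P$ and an integer $1\le k\le k_{d_0}$ such that

$$
r:=k+\sum_{d=d_0+1}^Pk_d\le nM .
$$

Write $\bar d=\min(d,P-1)$. For $d_0<d\le P$, define integers $m_d$ and $s_d$ by

$$
k_{\bar d}=nm_d+(n-1)s_d,\qquad0\le s_d\le n-1 .
$$

Put $E=\sum_{d>d_0}s_d$, and define $u,b,a,v$ by

$$
h'_P-1-E=nu+b,\quad 0\le b\le n-1,\qquad a=n-1-b,\qquad v=u+1+E .
$$

Here $u\ge0$, since $h'_P\ge1+P(n-1)$. These definitions give

$$
nv=h'_P+(n-1)E+a.\tag{A.2}
$$

Finally, let $m_{d_0}=\lceil(k-a)/n\rceil\ge0$. Set $s_{d_0}=1$ if $nm_{d_0}<k$, and $s_{d_0}=0$ otherwise. In both cases,

$$
nm_{d_0}+(n-1)s_{d_0}\le k+n-1.\tag{A.3}
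$$

**Proposition A.4 (Sharing).** *Suppose $(\bar d,m_d,s_d,v)$ is admissible for every $d_0\le d\le P$. Consider (3) in the unknowns $q_{d_0},\dots,q_P$ only. Take $M$ general points, give $\lceil r/n\rceil$ of them general weights, and give the rest weight zero. Then the solution space has dimension at most $k_{d_0}-k$. In particular, $\rho(M)\ge r$.*

*Proof.* It suffices to find one configuration that satisfies the bound.

**Step 1: The configuration.** For a parameter $\varepsilon\ne0$, choose points as follows, with all unspecified coordinates general and independent of $\varepsilon$.

| Number of points | Position | Weight |
|---|---|---|
| $m_d$, for $d_0\le d\le P$ | off $H$ | $\boldsymbol e_d$ |
| $s_d$, for $d_0<d<P$ | on $H$ | $\boldsymbol e_P+\varepsilon\boldsymbol e_d$ |
| $u$ | on $H$ | $\boldsymbol e_P$ |
| one point $p^\ast$ | on $H$ | $\boldsymbol e_P+\varepsilon^2\boldsymbol e_{d_0}$ |
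| $s_P$ | on $\{x=\varepsilon\}$ | $\boldsymbol e_P$ |

Using $k_{P-1}+h'_P=k_P$, we find that $n$ times the number of listed points equals $r-k+a+nm_{d_0}$. This lies in $[r,r+n-1]$, so $\lceil r/n\rceil$ points are listed. The remaining points are general and have weight zero. At $\varepsilon=0$, exactly $v$ points lie on $H$.

**Step 2: The limit system.** Make the invertible change of unknowns

$$
q_P(y,x)=\varepsilon^2f(y)+x\,\bar q(y,x),\qquad \deg f\le P,\quad \bar q\in\mathcal Q_{P-1}.
$$

We recombine the equations so that their coefficients are polynomial in $\varepsilon$, and then set $\varepsilon=0$. The limit system has at least as many independent solutions as the system for general $\varepsilon$.

At a fixed point off $H$, vanishing or singularity of $q_P$ becomes the same condition on $\bar q$.

At a point on $H$, we have $q_P=\varepsilon^2f$, $\nabla_yq_P=\varepsilon^2\nabla f$ and $\partial_xq_P=\bar q$. The value condition and the $x$-component of the gradient condition become $f=0$ and $\bar q=0$. After division by $\varepsilon$ or $\varepsilon^2$, the $y$-components in the second, third and fourth rows of the table become, respectively,

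$$
\nabla_yq_d=0,\qquad\nabla f=0,\qquad\nabla f+\nabla_yq_{d_0}=0 .
$$

At a point with $x=\varepsilon$, singularity of $q_P$ is equivalent to the vanishing of

$$
\partial_xq_P,\qquad\varepsilon^{-1}\nabla_yq_P,\qquad\varepsilon^{-2}(q_P-\varepsilon\,\partial_xq_P).
$$

The limits of these equations are $\bar q=0$, $\nabla_y\bar q=0$ and $f=\partial_x\bar q$.

**Step 3: The upper components vanish.** In the limit system, each $q_d$ with $d_0<d<P$ vanishes at all $M$ points. It is singular at $m_d$ points off $H$, and it satisfies $\nabla_yq_d=0$ at $s_d$ points of $H$. These are $M+nm_d+(n-1)s_d=h_d$ conditions. Lemma A.3, followed by vanishing at the remaining general points, gives $q_d=0$.

The same argument with $(m_P,s_P)$ gives $\bar q=0$. Hence $f$ vanishes at all $v$ points of $H$.

**Step 4: The remaining pair.** Let $A$ be the space of $f$ that vanish at the $v$ points and are singular at the $u$ designated ones. Our assumptions on $(n,P)$ exclude the exceptions of Theorem A.1 on $H$. Thus

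$$
\dim A=h'_P-v-(n-1)u=b .
$$

Requiring singularity at $p^\ast$ as well leaves dimension $(b-n+1)_+=0$. So $f\mapsto\nabla f(p^\ast)$ is injective on $A$, and a solution $(f,q_{d_0})$ is determined by $q_{d_0}$.

Let $B$ be the space of $q_{d_0}$ that vanish at the $v$ points and are singular at their $m_{d_0}$ designated points. Lemma A.3 gives $\dim B=h_{d_0}-(n+1)m_{d_0}-v$. Every solution lies in

$$
B'=\{q\in B:\nabla_yq(p^\ast)=-\nabla f(p^\ast)\text{ for some }f\in A\}.
$$

If $s_{d_0}=1$, the lemma also shows that $q\mapsto\nabla_yq(p^\ast)$ maps $B$ onto $\mathbb C^{n-1}$. In that case $B'$ has codimension $a$ in $B$.

The space $B'$ does not depend on the other $M-v-m_{d_0}$ points. These points are general, and $q_{d_0}$ must vanish at them. The final dimension is therefore at most

$$
\big(k_{d_0}-nm_{d_0}-a\,s_{d_0}\big)_+\le k_{d_0}-k .
$$

Subtracting this from $\sum_{d\ge d_0}k_d$ gives $\rho(M)\ge r$. ∎

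### A.3 Maximal rank

**Theorem A.5 (Maximal rank).** *Equation (A.1) holds for all $n\ge1$, $P\ge3$ and $M\ge1$, except that $\rho(6)=17$ instead of $18$ when $n=P=3$.*

*Proof.* If $\rho(M)=nM$, the gradient map is surjective, and it stays surjective when a point is removed. If $\rho(M)=\kappa(M)$, then (3) has no nonzero solution, and this persists when a point is added. So it suffices to treat $M\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$, or the two neighboring values in the exceptional case. Lemma A.2 settles $n=1$, and we assume $n\ge2$.

We first record bounds on $\mu$. Let

$$
\mu_2=\frac{h_P+h_{P-1}}{n+2}=\frac{n+2P}{P(n+2)}\,h_{P-1}<h_{P-1}.
$$

Evaluating $\kappa$ at $\max(\mu_2,h_{P-2})$ shows that

$$
\mu_2\le\mu\le\max(\mu_2,h_{P-2}).\tag{A.4}
$$

Direct substitution gives $\mu_2\ge h_{P-2}$ for $P=3,4$. It also gives $\mu_2\ge h_3$ for $P\ge6$, and for $P=5$ with $n\ge6$.

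**Step 1: Cubics.** For $P=3$, the relevant values of $M$ lie in $[h_1,h_2]$, so only $q_2$ and $q_3$ can be nonzero. Normalize $c_{i3}=1$, homogenize $q_2$ and $q_3$, and introduce a new variable $x_0$.

The forms $q_3+x_0q_2$ are exactly the cubics on $\mathbb P^{n+1}$ that are singular at $(1:0:\dots:0)$. By Euler's identity, (3) says that this cubic is also singular at each point $(c_{i2}:p_i:1)$. Theorem A.1 for these $M+1$ points gives solution dimension

$$
\big(h_2+h_3-(n+2)M\big)_+ ,
$$

as required. The only exception is $(n+1,M+1)=(4,7)$, where the dimension is $1$.

**Step 2: The main range.** Suppose that one of the following holds:

$$
P=4,\ n\ge10;\qquad P\ge5,\ n\ge3;\qquad P\ge11,\ n=2 .
$$

Put $\gamma=\frac{P-1}{P}h'_{P-1}$. We claim that

$$
\gamma\ge n^2,\qquad k_{P-1}>\max\{(n-1)(2n-1),\,2n\}.\tag{A.5}
$$

By (A.4), $h_{P-1}-\mu\ge\gamma$, and always $k_{P-1}\ge\lfloor h_{P-1}-\mu\rfloor$. The claim now follows in each range:

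- For $P\ge5$ and $n\ge3$, we have $\gamma\ge\frac45\binom{n+3}{4}\ge2n^2-3n+2$.
- For $n=2$, we have $\gamma=P-1\ge10$.
- For $P=4$ and $n\ge10$, we have $\gamma=n(n+1)(n+2)/8$ and $h_3-\mu=n(n+1)(n+3)/8\ge2n^2-3n+2$.

Let $r=\min\{nM,\kappa(M)\}$. Take the largest $d_0$ with $\sum_{d\ge d_0}k_d\ge r$, and set

$$
k=r-\sum_{d>d_0}k_d,\qquad t=P-d_0+1 .
$$

Since $M+1>\mu_2$, we have

$$
r\ge k_P+k_{P-1}-n-1>k_P,\tag{A.6}
$$

so $t\ge2$. If $P=4$, then $d_0=3$. If $P\ge5$, then $d_0\ge4$, except possibly when $P=5$ and $n=3,4,5$. There $\mu=18.5,\ 33,\ 54.25$, respectively, and $d_0=3$ occurs exactly for

$$
(n,P,M)=(3,5,19),\ (4,5,33),\ (5,5,55).\tag{A.7}
$$

We postpone these three cases and check admissibility in all the others.

*The basic requirements.* By (A.5), $m_P\ge n$. For $d_0<d<P$, we have $k_d>h'_d\ge h'_5\ge(n-1)^2$, so $m_d\ge0$. By (A.2), $v\ge h'_4/n\ge2(n-1)$.

*Conditions (b) and (c).* If $t\ge3$, then $m_{P-1}=m_P$. If $t=2$, then (A.6) gives $nm_{d_0}\ge k_{P-1}-2n$. This yields $m_{d_0}\ge1$, and $m_{d_0}\ge n$ when $P=4$. So (c) holds, and at least two of the $m_d$ are positive.

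The count in Step 1 of Proposition A.4 gives $M-v\ge\sum_dm_d$. For $d>d_0$, therefore, $\sigma=M-v-m_d\ge1$. For $d=d_0$, (A.3) gives $\sigma\ge m_P-(n-1)\ge1$.

*Condition (a) for $t=2$.* Put $G=nh'_{d_0}-h'_P$. Here $G=(n-1)\gamma\ge(n-1)n^2$ and $E\le n-1$. Equation (A.2) gives $v+(n-1)^2\le h'_{P-1}$, which covers both components.

*Condition (a) for $t\ge3$.* It suffices to prove

$$
G\ge(n-1)\big(t(n-1)+2\big).\tag{A.8}
$$

Indeed, (A.2) and $E\le(t-1)(n-1)$ then give $v+n-1\le h'_{d_0}$. The higher components follow because

$$
h'_{d_0+1}-h'_{d_0}\ge\binom{n+3}{5}\ge(n-1)(n-2).
$$

For $d>d_0$, define $R_d(z)=\prod_{i=d_0+1}^d(1+z/i)$. Then $h_d/h_{d_0}=R_d(n)$ and $h'_d/h'_{d_0}=R_d(n-1)$. The inequalities $\sum_{d>d_0}k_d<nM$ and $M<h_{d_0}$ imply

$$
\sum_{d>d_0}\big(R_d(n)-1\big)<n .
$$

Since $(R_d(z)-1)/z$ is nondecreasing for $z>0$, the same inequality holds with $n-1$ in place of $n$. Rearranging it gives

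$$
G>\sum_{d_0<d<P}(h'_d-h'_{d_0})\ge\binom{t-1}{2}\binom{n+3}{5}.\tag{A.9}
$$

As $G$ is an integer, this proves (A.8) when $n\ge5$, when $n=4$ and $t\ge4$, and when $n\le3$ and $t\ge5$. Three situations remain.

- If $t=3$ and $n=3$ or $4$, then $G=h'_{d_0}(n-h'_{d_0+2}/h'_{d_0})$ increases with $d_0\ge4$. Hence $G\ge17$ or $G\ge56$, while (A.8) requires $16$ or $33$.
- If $(n,t)=(3,4)$, the sum in (A.9) is at least $6+13$. So $G\ge20$, as required.
- If $n=2$ and $t\le4$, then $G=P+3-2t\ge t+2$, because $P\ge11$.

Proposition A.4 now gives $\rho(M)=r$.

**Step 3: Small parameters.** Apart from (A.7), it remains to treat $P=4$ with $2\le n\le9$, and $n=2$ with $5\le P\le10$. Lemma A.2 proves (A.1) in every row below. Both lists start at degree $P$ and descend.

| $n$ | $P$ | $M$ | Positive $k_d$ | Allocation $m_d$ |
|---|---|---|---|---|
| 2 | 4 | 6 | 9, 4 | 4, 2 |
| 2 | 4 | 7 | 8, 3 | 4, 2 |
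| 3 | 4 | 11 | 24, 9 | 8, 3 |
| 4 | 4 | 17 | 53, 18 | 13, 4 |
| 4 | 4 | 18 | 52, 17 | 13, 5 |
| 5 | 4 | 26 | 100, 30 | 20, 6 |
| 6 | 4 | 36 | 174, 48 | 28, 8 |
| 6 | 4 | 37 | 173, 47 | 29, 8 |
| 7 | 4 | 50 | 280, 70 | 40, 10 |
| 9 | 4 | 85 | 630, 135 | 70, 15 |
| 2 | 5 | 9 | 12, 6, 1 | 6, 3, 0 |
| 2 | 5 | 10 | 11, 5 | 6, 3 |
| 2 | 6 | 12 | 16, 9, 3 | 8, 4, 0 |
| 2 | 6 | 13 | 15, 8, 2 | 8, 4, 1 |
| 2 | 8 | 21 | 24, 15, 7 | 12, 7, 2 |
| 2 | 8 | 22 | 23, 14, 6 | 12, 7, 3 |
| 2 | 9 | 27 | 28, 18, 9, 1 | 14, 9, 4, 0 |
| 2 | 9 | 28 | 27, 17, 8 | 14, 9, 4 |
| 2 | 10 | 33 | 33, 22, 12, 3 | 16, 11, 6, 0 |
| 2 | 10 | 34 | 32, 21, 11, 2 | 16, 11, 6, 1 |

The two missing cases follow from Proposition A.4.

- For $(n,P,M)=(2,7,17)$, take $d_0=5$ and $k=4$. The tuples are $(5,2,0,5)$ and two copies of $(6,5,1,5)$.
- For $(n,P,M)=(8,4,66)$, take $d_0=3$ and $k=99$. The tuples are $(3,12,1,46)$ and $(3,8,5,46)$.

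All of these tuples are admissible.

**Step 4: The cases in (A.7).** For $(3,5,19)$ and $(5,5,55)$, apply Proposition A.4 with $d_0=4$ and $k=k_4$. The admissibility check for $t=2$ applies unchanged. Here $r=53$ or $268$, so only $M-1$ points need nonzero weights to force $q_4=q_5=0$. Give the last point the weight $\boldsymbol e_3$. Since $k_3=1$, this forces $q_3=0$.

For $(4,5,33)$, we give a direct configuration. Place thirteen general points on $H$:

- seven with weight $\boldsymbol e_4$;
- one point $p^\ast$ with weight $\boldsymbol e_4+\boldsymbol e_3$;
- three with weight $\boldsymbol e_4+\boldsymbol e_5$;
- two with weight $\boldsymbol e_5$.

Off $H$, take one general point with weight $\boldsymbol e_4$ and nineteen with weight $\boldsymbol e_5$. We show that $q_3=q_4=q_5=0$.

The quartic $q_4|_H$ is singular at seven points and vanishes at six more. By Theorem A.1, it lies in a one-dimensional space on which the gradient at $p^\ast$ is injective. Hence $\nabla_yq_3(p^\ast)$ lies in a prescribed line. Lemma A.3 with $(3,0,1,13)$ leaves $35-13-2=20$ dimensions for $q_3$. The twenty general points off $H$ force $q_3=0$, and then $q_4|_H=0$.

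Now $q_5$ is singular at nineteen general points and at two points of $H$. It satisfies $q_5=0$ and $\nabla_yq_5=0$ at three further points of $H$, and it vanishes at the nine remaining points. To show that these conditions force $q_5=0$, specialize seven of the nineteen points to $H$.

The restriction to $H$ is then singular at twelve points and vanishes at eight more. Since $12\cdot4+8=56=h'_5$, it is zero. The quartic $q_5/x$ is singular at twelve general points, and vanishes at nine points of $H$ and one general point. Lemma A.3 with $(4,12,0,9)$ shows that it is zero.

Finally, the cubic $q_4/x$ vanishes at eleven points of $H$, is singular at one general point, and vanishes at nineteen more. Lemma A.3 with $(3,1,0,11)$ gives $q_4=0$. ∎

### A.4 Representing every polynomial

For a two-dimensional space $L$ of linear forms and a degree $d\ge1$, let $W^0(L)$ be the span of the powers $\ell^d$ with $\ell\in L$. Let $W^1(L)$ be the span of the products $\ell^{d-1}\ell'$, where $\ell\in L$ and $\ell'$ is any linear form. Their dimensions are $d+1$ and $nd+1$. The following lemma adapts the stationarity argument of [16, 17] to two kinds of subspace.

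**Lemma A.6 (Spanning).** *Let $\nu_0,\nu_1\ge0$ and $w\ge nd+1$ be integers with $\nu_0(d+1)+\nu_1(nd+1)>h_d$. Then $\nu_0+w$ general spaces of the first kind and $\nu_1+w$ of the second span all forms of degree $d$.*

*Proof.* Let $U_j$ be the sum of $\nu_0+j$ and $\nu_1+j$ general spaces of the two kinds. The sum $U_0$ is not direct. Hence, for one of the kinds, a further general space $W$ meets $U_0$ nontrivially. The generic dimensions of $W\cap U_j$ are nondecreasing and lie in $[1,w]$. They are therefore equal at $j$ and $j+1$ for some $j<w$.

Replace one summand of $U_j$ by a new general space of the same kind. The old and new sums lie in a common general $U_{j+1}$, so they have the same intersection with $W$. Replacing all summands in turn shows that one nonzero form lies in $U_j$ for every general choice of the summands.

The forms with this property make up a $GL_N$-invariant subspace. The space of forms of degree $d$ is irreducible under $GL_N$, so $U_j$ is the whole space. ∎

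**Proposition A.7 (Worst-case bound).** *Let $n\ge2$, and let $P_0$ be the largest degree with $h_{P_0}\le\mu$. Then*

$$
M_{\rm all}\le(P+2)\left(\left\lceil\frac{n\mu}{(n-1)P_0}\right\rceil+P(nP+2)\right).
$$

*Proof.* We have $P_0\ge1$, since $\mu\ge\mu_2\ge h_1$. Put

$$
w=nP+1,\qquad m=\left\lceil\frac{n\mu}{(n-1)P_0}\right\rceil,\qquad m_d=\left\lceil\frac{(h_d-\mu)_+}{(n-1)P_0}\right\rceil\quad(1\le d\le P).
$$

Since $\kappa(\mu)=n\mu$, we have $m_d\le m$ and $\sum_dm_d\le m+P$. Also,

$$
(m-m_d)(d+1)+m_d(nd+1)=m(d+1)+m_d(n-1)d>h_d .
$$

For $d>P_0$, this follows from the definitions. For $d\le P_0$, it follows from $h_d/(d+1)\le h_{P_0}/(P_0+1)<m$.

Take $m+P(w+1)$ general real planes $L$. Assign disjoint families of $m_d+w$ planes to the degrees $d=1,\dots,P$. By Lemma A.6, the forms of degree $d$ are spanned by the spaces $W^1(L)$ of the planes assigned to $d$ and the spaces $W^0(L)$ of the other planes.

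In each plane, choose $P+2$ pairwise nonproportional real linear forms $\ell_i$. If the plane is assigned to $d$, any $d+1$ of their $d$-th powers form a basis of $W^0(L)$. There is therefore a relation $\sum_ic_{id}\ell_i^d=0$ with every $c_{id}\ne0$. Use these coefficients and set all others to zero.

At these parameters, the map $(\ell,c)\mapsto\sum_{i,d}c_{id}\ell_i^d$ has value zero. Varying the coefficients produces the constants and every $W^0(L)$ in every degree. Varying the linear forms in a plane assigned to $d$ produces $W^1(L)$ in degree $d$. The differential is therefore surjective, and the image contains a real neighborhood of zero. The image is invariant under scaling, so it equals $\mathcal P_{N,P}$. ∎
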